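# A SHORT PROOF OF THE EFRON–MORRIS MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

Efron and Morris showed in 1976 that a bound and a monotonicity condition on the shrinkage function make an invariant estimator of a normal mean minimax. Their theorem concerns $k\ge3$ dimensions and normalized squared error loss, with a common variance that is known or estimated by an independent chi-square statistic. It is proved here in full by one change of variables and the fundamental theorem of calculus. Neither Stein's identity nor its chi-square analogue is used. The shrinkage function is never differentiated, so discontinuous rules need no approximation argument. The calculation also gives the exact saving in risk and shows which members of the family improve strictly on the usual estimator.

*AMS subject classifications.* Primary 62C20; Secondary 62F10.

*Key words and phrases.* Minimax estimation, shrinkage, Efron–Morris condition, unknown variance, change of variables.

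## 1. Introduction.

Let the data consist of the independent statistics

$$X\sim N_k(\theta,DI),\qquad \hat D\sim D\chi_n^2/(n+2),\tag{1.1}$$

with $k\ge3$ and $n\ge1$. As in [5], a known variance is represented by $n=\infty$ and $\hat D=D$. The mean $\theta$ is to be estimated with loss $\|\hat\theta-\theta\|^2/D$, under which $X$ has constant risk $k$. The rules of interest are

$$\hat\theta=[1-(k-2)\tau(F)/F]X,\qquad F\equiv\|X\|^2/\hat D.\tag{1.2}$$

James and Stein [6] found that $\tau\equiv1$ improves on $X$. Baranchik [2] obtained minimaxity for every nondecreasing $\tau$ with values in $[0,2]$, and Alam [1], for known $D$, admitted some decreasing functions. The main theorem of Efron and Morris ([5], Theorem 3) contains both of these conditions. It asks only that $0\le\tau\le2$ and that

$$\psi_n(F)\equiv\frac{F^{(k-2)/2}\,\tau(F)}{(2-\tau(F))^{1+2c_n}},\qquad c_n\equiv\frac{k-2}{n+2},\tag{1.3}$$

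be nondecreasing, where $c_\infty=0$ and $\psi_n(F)=\infty$ if $\tau(F)=2$.

Their proof, the simplest earlier one known to us, has four stages. Stein's integration by parts [10] is applied to $X$. A second integration by parts is applied to $\hat D$. The resulting unbiased estimate of the saving in risk is recognized as a multiple of $\psi_n'$. Finally, since these steps require an absolutely continuous $\tau$, a general rule is reached by smoothing $\psi_n$ and passing to the limit. One must also check that the smoothed rules satisfy the integrability hypotheses, and treat the points where $\tau=2$. The same two integrations by parts underlie later accounts, such as [3], Section 4.1. Kubokawa [8] accommodates discontinuous rules in another way, by first reducing minimaxity to an integral inequality.

The proof in Section 2 needs no intermediate criterion. The loss saved by (1.2) is written as an integral over the James–Stein constants $t$ between $0$ and $\tau(F)$, and the data are rescaled by factors depending on $t$. The integrand becomes the derivative of a positive function which vanishes as $t\to0$. Monotonicity of $\psi_n$ makes the range of integration an interval beginning at $0$, so the integral is nonnegative.

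Writing a difference of risks as a definite integral and then changing scale is an idea familiar from Kubokawa's method [7]. There the argument of $\tau$ is varied, and $\tau'$ appears. Here the value of $\tau$ is varied. The substitution (2.4), which makes the integrand an exact derivative, appears to be new. The unbiased risk estimate and its analysis ([5], Theorems 1 and 2) are neither used nor reproved.

Section 3 settles the case of equality, and Section 4 treats other sampling models. Neither is needed for the main theorem.

## 2. The minimax condition.

Put $m\equiv k-2$ and

$$g(t)\equiv t/(2-t)^{1+2c_n},\qquad\text{so that}\qquad \psi_n(F)=F^{m/2}g(\tau(F)).\tag{2.1}$$

With $g(2)=\infty$, the function $g$ increases strictly and continuously from $[0,2]$ onto $[0,\infty]$. The risk of (1.2) is denoted by $R$.

**THEOREM 1** (Efron and Morris). *Let $k\ge3$ and $1\le n\le\infty$ in* (1.1). *If $\tau:(0,\infty)\to[0,2]$ is such that $\psi_n$ is nondecreasing, then $R\le k$ for all $\theta$ and $D$, and* (1.2) *is minimax.*

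REMARK 1. These hypotheses are exactly conditions (3.2)–(3.4) of [5]. Indeed, $\psi_n$ is nondecreasing as a map into $[0,\infty]$ if and only if it is nondecreasing where $\tau<2$, and $\tau$ stays at $2$ once it takes that value. No continuity is assumed. Measurability is automatic, since $\tau(F)=g^{-1}(F^{-m/2}\psi_n(F))$.

PROOF OF THEOREM 1. By a change of units take $D=1$. Let $P$ be the distribution of $(X,\hat D)$, and let $(x,w)$ denote a sample point, with $x\ne0$, $w>0$ and $F=\|x\|^2/w$.

*The saving as an integral.* We have

$$-\frac{d}{dt}\Big\|x-\theta-\frac{mt}{F}\,x\Big\|^2=\frac{2m}{F}\,[x\cdot(x-\theta)-mtw].$$

Integrating from $0$ to $\tau(F)$ and taking expectations gives

$$k-R=2m\int_0^2\!\!\int \mathbf 1\{t<\tau(F)\}\,[x\cdot(x-\theta)-mtw]\,\frac{dP}{F}\,dt.\tag{2.2}$$

The integrand, including the factor $1/F$, is at most $w\|x-\theta\|/\|x\|+2mw^2/\|x\|^2$ in absolute value. This has finite expectation by independence and the Cauchy–Schwarz inequality, because $E\|X\|^{-2}<\infty$ when $k\ge3$. Hence Fubini's theorem applies, both now and after a change of variables.

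*The change of variables.* Suppose first that $n<\infty$. The normal and chi-square densities give, for a constant $C>0$,

$$\frac{dP}{F}=\exp\{-\tfrac12\|x-\theta\|^2-\tfrac12(n+2)w\}\,d\mu,\qquad d\mu\equiv C\|x\|^{-2}w^{n/2}\,dx\,dw.\tag{2.3}$$

For each fixed $t\in(0,2)$ substitute

$$x=ay,\quad w=bv,\qquad a\equiv\Big(\frac{2-t}{t}\Big)^{1/m},\quad b\equiv(2-t)^{-4/(n+2)}.\tag{2.4}$$

This multiplies $d\mu$ by $a^mb^{(n+2)/2}=1/[t(2-t)]$. Thus, with $Q_t\equiv\frac12\|ay-\theta\|^2+\frac12(n+2)bv$,

$$\frac{dP}{F}=\frac{e^{-Q_t}}{t(2-t)}\,d\mu(y,v).\tag{2.5}$$

Since $a'/a=-2/[mt(2-t)]$ and $b'/b=4/[(n+2)(2-t)]$, differentiation with $(y,v)$ fixed gives

$$-\frac{dQ_t}{dt}=\frac{2\,x\cdot(x-\theta)}{mt(2-t)}-\frac{2w}{2-t}=\frac{2\,[x\cdot(x-\theta)-mtw]}{mt(2-t)}.\tag{2.6}$$

If $n=\infty$, take $w=v=b=1$ and $d\mu=(2\pi)^{-k/2}\|x\|^{-2}dx$. The multiplier is now $a^m=(2-t)^2/[t(2-t)]$, so (2.5) and (2.6) hold as written with $Q_t\equiv\frac12\|ay-\theta\|^2-2\log(2-t)$.

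In either case, (2.5) and (2.6) turn (2.2) into

$$k-R=m^2\int\Big[\int_0^2\mathbf 1\{t<\tau(F_t)\}\,\frac{d}{dt}e^{-Q_t}\,dt\Big]\,d\mu(y,v),\tag{2.7}$$

where $F_t\equiv(a^2/b)A$ and $A\equiv\|y\|^2/v$.

*The range of integration.* By (2.4), $(a^2/b)^{m/2}=1/g(t)$, that is, $F_t^{m/2}g(t)=A^{m/2}$. So $F_t$ decreases from $\infty$ to $0$ as $t$ runs over $(0,2)$, and by (2.1)

$$t<\tau(F_t)\iff \psi_n(F_t)>A^{m/2}.\tag{2.8}$$

Because $\psi_n$ is nondecreasing, the values of $t$ satisfying (2.8) form an interval with endpoints $0$ and $T=T(A)\in[0,2]$, where $T=0$ if there are none. Now $Q_t\to\infty$ as $t\to0$ through its first term, and as $t\to2$ through its second. The inner integral in (2.7) is therefore $e^{-Q_T}$ if $0<T<2$, and zero otherwise. Hence

$$k-R=m^2\int_{\{0<T<2\}}e^{-Q_T}\,d\mu\ \ge\ 0.\tag{2.9}$$

That $k$ is the minimax value is classical. For $D=1$ the prior $N_k(0,sI)$ has Bayes risk $ks/(1+s)$, which tends to $k$ as $s\to\infty$, so no estimator has maximum risk below $k$. $\square$

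REMARK 2. The substitution accounts for the form of (1.3). The factor $\tau/(2-\tau)$ comes from rescaling $X$. The factor $(2-\tau)^{-2c_n}$ comes from rescaling $\hat D$, and so is absent when $D$ is known.

## 3. The saving in risk.

Nothing was discarded in deriving the identity (2.9), so it also decides when the improvement is strict.

**THEOREM 2.** *Assume the hypotheses of Theorem* 1. *If $\psi_n$ is constant, the values $0$ and $\infty$ being allowed, then $R=k$ for all $\theta$ and $D$. Otherwise $R<k$ for all $\theta$ and $D$.*

PROOF. If $\psi_n$ is constant, then for each $A$ condition (2.8) holds for all $t$ or for none, and the domain of integration in (2.9) is empty. Otherwise the points $(y,v)$ with $\inf\psi_n<A^{m/2}<\sup\psi_n$ form a set of positive $\mu$-measure. At each such point (2.8) holds for $t$ near $0$ and fails for $t$ near $2$. There $0<T<2$, so (2.9) is positive. $\square$

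EXAMPLE 1. Let $\tau\equiv t$ with $0<t<2$. Then $T\equiv t$, and (2.5) reduces (2.9) to the James–Stein formula

$$k-R=(k-2)^2\,t(2-t)\,E(1/F).\tag{3.1}$$

EXAMPLE 2. Let $n=\infty$ and $\gamma>0$. The function

$$\tau(F)=2\gamma/(\gamma+F^{m/2})\tag{3.2}$$

has $\psi_\infty\equiv\gamma$, so its risk is identically $k$, as can also be seen from formula (3.5) of [5]. Now fix $F_0>0$ and replace $\tau(F)$ by $0$ for $F\le F_0$. The new function is neither continuous nor monotone, but its $\psi_\infty$ steps up from $0$ to $\gamma$. By Theorem 2 the new rule has smaller risk than $X$ at every $\theta$.

## 4. Other covariance structures and nonnormal distributions.

The reductions in Section 4 of [5] carry Theorem 1 over to $X\sim N_k(\theta,\Sigma)$, with $\Sigma$ positive definite and loss $(\hat\theta-\theta)^{\mathsf T}\Sigma^{-1}(\hat\theta-\theta)$. We recall them for completeness.

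(i) Let $\Sigma=DG$, with $G$ known and $\hat D$ as in (1.1). Use $F=X^{\mathsf T}G^{-1}X/\hat D$ in the rule (1.2), and apply Theorem 1 to $G^{-1/2}X$. The case $n=\infty$ is that of known $\Sigma$.

(ii) Let $\Sigma$ be unknown, and let $W$ be an independent Wishart matrix with scale $\Sigma$ and $n^*\ge k$ degrees of freedom. Use $n=n^*-k+1$ and $F=(n+2)X^{\mathsf T}W^{-1}X$. For each fixed $x\neq0$, the ratio $x^{\mathsf T}\Sigma^{-1}x/x^{\mathsf T}W^{-1}x$ has the $\chi^2_n$ distribution ([9], Theorem 3.2.12). Hence $\hat D\equiv X^{\mathsf T}\Sigma^{-1}X/F$ is distributed as $\chi_n^2/(n+2)$ independently of $X$, and Theorem 1 applied to $(\Sigma^{-1/2}X,\hat D)$ gives $R\le k$. The Bayes lower bound, taken at $\Sigma=I$, is unchanged.

When $n<\infty$, the proof makes little use of normality. That domination can hold simultaneously over spherical distributions with a residual vector is known from Cellier, Fourdrinier and Robert [4]; see also [3], Theorem 4.2, for smooth rules. The substitution (2.4) exhibits this directly.

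REMARK 3. Let $k\ge3$ and $1\le n<\infty$, and let $(X,U)\in\mathbb R^k\times\mathbb R^n$ have density

$$D^{-(k+n)/2}\,h\big((\|x-\theta\|^2+\|u\|^2)/2D\big),\tag{4.1}$$

with $h$ continuous. Put $\hat D=\|U\|^2/(n+2)$, and let $\tau$ be as in Theorem 1. Then the risk of (1.2) is at most that of $X$ at every parameter point where $E\|X-\theta\|^2$ and $E(\hat D^2/\|X\|^2)$ are finite.

To see this, take $D=1$. The moment conditions justify (2.2), with $E\|X-\theta\|^2$ in place of $k$ on the left. In (2.5), $h(Q_t)$ replaces $e^{-Q_t}$, while (2.6) and (2.8) are unchanged. The inner integral in (2.7) converges absolutely for almost every $(y,v)$, and when $T>0$ it equals

$$-\int_0^T h(Q_t)\,\frac{dQ_t}{dt}\,dt=\lim_{t\uparrow T}\int_{Q_t}^\infty h(q)\,dq\ \ge\ 0.\tag{4.2}$$
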